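# INSTANCE-OPTIMAL ESTIMATION IN THE TWO-COMPONENT SYMMETRIC MIXTURE MODEL

Claude

*Autonomous unpublished manuscript*

Consider a sample from a mixture of two translates of an unknown symmetric distribution. Bordes, Mottelet and Vandekerkhove estimated the proportion and the two locations at rate $n^{-1/4+o(1)}$, and later work reached $n^{-1/2}$. We show that the latter rate is often not the best one, and we characterize the optimal rate at each point of the model. A single estimator is root-$n$ consistent for every symmetric distribution. For densities of finite complexity $k$, a class containing the normal, Student, Laplace, uniform and symmetric beta densities, it also attains the local two-point lower bound for a sample of size $n/(k\log n)$. This holds in finite samples, uniformly as the components merge or one of them vanishes, and the factor $k\log n$ cannot be improved. We obtain the rate $(\log n)/n$ for densities of bounded variation with a jump, and we show that not knowing the density can cost a power of $n$.

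## 1. Introduction

The two-component symmetric location mixture has cumulative distribution function (c.d.f.)

$$(1)\qquad G_{\theta,F}(x)=\lambda F(x-\mu_1)+(1-\lambda)F(x-\mu_2),\qquad x\in\mathbb R,$$

where $\theta=(\lambda,\mu_1,\mu_2)$, $\lambda<1/2$, and $F$ belongs to the set $\mathcal F$ of distributions symmetric about zero. Both $\theta$ and $F$ are unknown.

Identifiability was established by Bordes, Mottelet and Vandekerkhove [2] and by Hunter, Wang and Hettmansperger [8]. For smooth $F$, Theorems 3.3 and 3.4 of [2] give estimators of $\theta$ and $F$ with almost sure rate $n^{-1/4+o(1)}$. Asymptotic normality at rate $n^{-1/2}$ was proved in [8] under a moment assumption and further technical conditions, and by Butucea and Vandekerkhove [3] for densities of Sobolev smoothness above $1/4$. Maiboroda and Sugakova [12] studied estimating equations and their smallest asymptotic variances. Balabdaoui and Doss [1] estimated a log-concave component starting from root-$n$ estimators of $\theta$. None of these results goes beyond the rate $n^{-1/2}$.

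For a known density, faster rates occur in the presence of jumps, cusps or steep edges (see [9]). Whether they survive when the density is unknown has been studied for a single symmetric component, where the regular case goes back to Stone [13], among others. Kao, Xu and Zhang [11] obtained faster rates for compactly supported laws. Compton and Valiant [6] attained the two-point testing rate, up to polylogarithmic factors, for mixtures of symmetric log-concave densities with a *common* center. They also showed that this is impossible over all symmetric unimodal densities. Wang and Gao [15] study instance optimality in the one-component problem by means of sample mid-summaries. We know of no such result for model (1).

Our benchmark is the Hellinger modulus of Donoho and Liu [7], localized at the true distribution as in Cai and Low [4]. We find an explicit expression, exact up to constants, for the distance that defines this modulus. We then construct an estimator attaining the modulus at the smallest possible price for adaptation. The construction uses the symmetrization and the two-by-two inversion of [8], together with the idea, taken from [6], of searching for local departures from symmetry. We search with monotone test functions, which gives the sharp logarithmic factor.

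Section 2 contains the quantitative form of identifiability. Section 3 presents the estimators, their rates and the lower bounds. Examples are given in Section 4 and proofs in Section 5.

## 2. Quantitative identifiability

We use the same letter for a measure and its c.d.f. We write $P\varphi=\int\varphi\,dP$, and $\check P$ for the reflection of $P$ about zero. For finite measures with densities $p,q$, put $h^2(P,Q)=\int(\sqrt p-\sqrt q)^2$. Densities are taken with respect to any dominating measure, and $0/0=0$.

As in [2], fix $d\in(0,1/2)$. Our parameter set is

$$\Theta=[0,1/2-d]\times\mathbb R^2,$$

so the locations need be neither bounded nor separated. For a probability measure $G$, let

$$(2)\qquad \rho(\theta;G)=\inf_{F\in\mathcal F}h(G,G_{\theta,F}).$$

This distance measures how hard it is to rule out $\theta$ when $F$ is unknown.

For Borel sets $E$, define

$$(3)\qquad P_1(E)=(1-\lambda)G(\mu_2+E),\qquad P_2(E)=\lambda G(\mu_1-E),\qquad \Pi=P_1+\check P_2 .$$

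Thus $\Pi=G*\check H_\theta$, where $H_\theta=\lambda\delta_{\mu_1}+(1-\lambda)\delta_{\mu_2}$. As observed in [8], if $G=G_{\theta,F}$, then

$$(4)\qquad \Pi=\check\Pi\qquad\text{and}\qquad P_1-P_2=(1-2\lambda)F\ge0 .$$

With lowercase letters denoting densities, we measure the failure of these two properties by

$$(5)\qquad K(\theta;G)=\int\frac{(\pi-\check\pi)^2}{\pi+\check\pi}+\int\frac{(p_2-p_1)_+^2}{p_1+p_2}.$$

**THEOREM 2.1.** *For every probability measure $G$ on $\mathbb R$ and every $\theta\in[0,1/2)\times\mathbb R^2$,*

$$\frac1{12}K(\theta;G)\le\rho^2(\theta;G)\le\frac{132}{(1-2\lambda)^2}K(\theta;G).$$

Now let $G_0=G_{\theta_0,F_0}$, with $\theta_0=(\lambda_0,\mu_1^0,\mu_2^0)\in\Theta$ and $F_0\in\mathcal F$. Write

$$\alpha=\mu_1-\mu_1^0,\qquad \beta=\mu_2-\mu_2^0,\qquad \eta_0=\mu_2^0-\mu_1^0 .$$

We call $\theta_0$ *nondegenerate* if $\lambda_0>0$ and $\eta_0\ne0$. When $F_0$ has a Lebesgue density $f$, set

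$$I(\delta)=\int\big(\sqrt{f(x+\delta)}-\sqrt{f(x)}\big)^2dx,\qquad J(\delta)=\int\big(f(x+\delta)-f(x)\big)^2dx .$$

**THEOREM 2.2.** *Let $\theta_0$ be nondegenerate. The following statements hold with constants depending on $(\theta_0,F_0,d)$.*

(i) *For every $F_0\in\mathcal F$, we have $\rho(\theta;G_0)\ge c\min(|\theta-\theta_0|,1)$ on $\Theta$, with $c>0$.*

(ii) *If $f$ has bounded variation and at least one jump, then, for $\theta$ near $\theta_0$,*

$$\rho^2(\theta;G_0)\asymp(\lambda-\lambda_0)^2+|\alpha|+|\beta| .$$

(iii) *If $f$ is log-concave with support $[-1,1]$, then, for $\theta$ near $\theta_0$,*

$$\rho^2(\theta;G_0)\asymp(\lambda-\lambda_0)^2+I(\alpha+\beta)+\begin{cases}J(\beta-\alpha),&|\eta_0|<2,\\ I(\beta-\alpha),&|\eta_0|>2.\end{cases}$$

When the components overlap, their midpoint and their separation are therefore governed by different moduli of $f$. Section 4 gives the resulting rates.

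## 3. Methodology and main results

We observe an i.i.d. sample of size $n\ge2$ from $G_0$, with empirical distribution $\hat G_n$. Some of our results use the following condition.

**C($k$).** $F_0$ has an even density $f$ such that every ratio

$$x\mapsto\frac{\sum_{i=1}^8u_if(x+t_i)}{\sum_{i=1}^8v_if(x+t_i)},\qquad t_i\in\mathbb R,\quad |u_i|\le v_i,$$

is monotone on each of at most $k$ disjoint open intervals that cover all but finitely many points of $\mathbb R$.

The intervals may depend on the ratio. The condition is scale invariant, and it allows $f$ to be unbounded, discontinuous, multimodal or heavy-tailed. The estimator does not use $k$.

### 3.1. A contrast function

Substituting $\hat G_n$ in (5) is of no use, because the measures being compared are then typically mutually singular. We restrict the dual form of (5) instead.

Let $\mathcal M$ be the set of functions $\varphi:\mathbb R\to[0,1]$ that are monotone on some interval and vanish outside it. Put

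$$T(P,Q)=\sup_{\varphi\in\mathcal M}\{(P-Q)\varphi-(P+Q)\varphi^2\},$$

and, with the notation (3),

$$K^*(\theta;G)=T(\Pi,\check\Pi)+T(P_2,P_1),\qquad D(\theta;G)=\sup_x|\Pi(x)-\check\Pi(x)| .$$

The second quantity is the Kolmogorov contrast of [8].

Over all measurable $\varphi\ge0$, the supremum defining $T$ would equal $\frac14\int(p-q)_+^2/(p+q)$, attained at $\varphi=(p-q)_+/\{2(p+q)\}$. Hence $K^*\le K/4$. The Cauchy–Schwarz inequality gives $D^2\le K/2$, so

$$(6)\qquad K^*+D^2\le K .$$

### 3.2. Estimation of the Euclidean parameter

Let $\hat\theta_n\in\Theta$ minimize, to within $1/n$, the criterion

$$(7)\qquad M_n(\theta)=D^2(\theta;\hat G_n)+\frac{K^*(\theta;\hat G_n)}{\log n}.$$

For fixed $\theta$, evaluating $K^*$ amounts to solving finitely many quadratic programs under order constraints. The criterion is semialgebraic in $\theta$ and the data, so $\hat\theta_n$ can be chosen measurably.

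Given a pseudometric $\ell$ on $\Theta$, define the local modulus

$$\omega_{\theta_0,F_0}(\varepsilon)=\sup\{\ell(\theta,\theta_0):\theta\in\Theta,\ \rho^2(\theta;G_0)\le\varepsilon\}.$$

**THEOREM 3.1.** *There is an absolute constant $C$ such that, for all $\theta_0\in\Theta$, $F_0\in\mathcal F$, $n\ge2$ and $\xi\ge1$, with probability at least $1-e^{-\xi}$,*

$$(8)\qquad D^2(\hat\theta_n;G_0)\le\frac{C\xi}{n},\qquad K^*(\hat\theta_n;G_0)\le\frac{C\xi\log n}{n}.$$

*If $F_0$ satisfies* C($k$)*, then on the same event, for every $\ell$,*

$$(9)\qquad \rho^2(\hat\theta_n;G_0)\le\frac{C\xi}{d^2}\,\frac{k\log n}{n},\qquad \ell(\hat\theta_n,\theta_0)\le\omega_{\theta_0,F_0}\Big(\frac{C\xi}{d^2}\,\frac{k\log n}{n}\Big).$$

The next result does not require C($k$). We write $\hat\alpha_n,\hat\beta_n$ for the errors in the two locations.

**COROLLARY 3.1.** *Let $\theta_0$ be nondegenerate.*

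(i) *For every $F_0\in\mathcal F$, the error $|\hat\theta_n-\theta_0|$ is $O_P(n^{-1/2})$ and $O_{\rm a.s.}(\sqrt{(\log n)/n})$.*

(ii) *If $f$ has bounded variation and at least one jump, then $|\hat\alpha_n|+|\hat\beta_n|=O_P((\log n)/n)$.*

(iii) *If $f$ is log-concave with support $[-1,1]$, then*

$$I(\hat\alpha_n+\hat\beta_n)=O_P\Big(\frac{\log n}n\Big),\qquad J(\hat\beta_n-\hat\alpha_n)=O_P\Big(\frac{\log^2n}n\Big).$$

*If moreover $|\eta_0|>2$, then $I(\hat\beta_n-\hat\alpha_n)=O_P((\log n)/n)$.*

### 3.3. Optimality

The first part of the following theorem is Le Cam's two-point bound. It shows that $\omega$ is the appropriate benchmark. The second part shows that the factor $k\log n$ in (9) has the right order.

**THEOREM 3.2.** (i) *Let $(\theta_0,F_0)\in\Theta\times\mathcal F$ and $0<r<\omega_{\theta_0,F_0}(1/(5n))$. There is $(\theta_1,F_1)\in\Theta\times\mathcal F$ such that every estimator $\tilde\theta_n$ satisfies*

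$$\max_{j=0,1}\mathbb P_{\theta_j,F_j}\{\ell(\tilde\theta_n,\theta_j)>r/2\}\ge1/4 .$$

(ii) *Take $\ell(\theta,\theta')=|\mu_2-\mu_2'|$. There are $c,k_0,n_0>0$, depending only on $d$, with the following property. For $n\ge n_0$, $k_0\le k\le n^{1/4}$ and any estimator $\tilde\theta_n$, there exist a nondegenerate $\theta_0$ and an $F_0$ satisfying* C($k$) *such that*

$$\omega_{\theta_0,F_0}\Big(c\,\frac{k\log n}{n}\Big)\le\frac{\log n}{n}\qquad\text{but}\qquad\mathbb P_{\theta_0,F_0}\Big\{\ell(\tilde\theta_n,\theta_0)\ge\frac c{\sqrt n}\Big\}\ge\frac14 .$$

Part (ii) concerns guarantees that are uniform over C($k$). We do not claim that the logarithm is necessary at each fixed $F_0$, and we do not study limit distributions.

### 3.4. Estimation of the functional parameter

Compute $(P_1-P_2)/(1-2\lambda)$ from (3) with $\theta=\hat\theta_n$ and $G=\hat G_n$. Let $\hat F_n$ be the average of this signed measure and its reflection. This is the inversion formula of [8], evaluated at our estimator.

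**THEOREM 3.3.** *Let $\theta_0$ be nondegenerate, and let $F_0\in\mathcal F$ be Lipschitz outside some bounded interval. Then $\|\hat F_n-F_0\|_\infty$ is $O_P(n^{-1/2})$ and $O_{\rm a.s.}(\sqrt{(\log n)/n})$.*

Inside that interval $F_0$ is unrestricted, and it may have atoms or a singular part.

## 4. Examples

*Densities of finite complexity.* Suppose that $f$ is piecewise polynomial of degree at most $r$, with $m$ knots. A ratio in C($k$) is then rational on each of at most $8m+1$ intervals. Counting the zeros of its denominator and of its derivative shows that C($k$) holds with

$$(10)\qquad k=(8m+1)(3r+1).$$

More generally, suppose that $f$ is given on finitely many intervals by formulas built from arithmetic operations, real powers, $\exp$ and $\log$. The ratios then form a definable family in the real exponential field, which is o-minimal [16]. In an o-minimal structure, the members of a definable family of functions of one variable are piecewise monotone with a uniformly bounded number of pieces ([14], Chapter 3). Thus C($k$) holds for some $k$.

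This covers the normal, Laplace, logistic, Student, exponential power, symmetric beta, and two-sided gamma and Weibull densities. It also covers symmetric mixtures of a fixed number of their translates. In each family, one value of $k$ serves for all parameter values.

*The cost of not knowing $F$.* Let $f(x)\propto(1-x^2)^\gamma$ on $(-1,1)$, with $\gamma\ge0$. Suppose that $\lambda_0>0$ and $0<|\eta_0|<2$. Integration near $\pm1$ gives, for $\gamma\notin\{1/2,1\}$ and small $\delta$,

$$I(\delta)\asymp|\delta|^{\min(1+\gamma,2)},\qquad J(\delta)\asymp|\delta|^{\min(1+2\gamma,2)} .$$

Theorems 2.2 and 3.2(i) yield the lower bounds in Table 1. The estimator $\hat\theta_n$ attains the entries $n^{-1/2}$ as they stand, and the other entries with $n/\log n$ in place of $n$.

TABLE 1. *Local rates for overlapping symmetric beta components*

| Shape | $\lambda$ | $(\mu_1+\mu_2)/2$ | $\mu_1$ or $\mu_2$ |
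|---|---|---|---|
| $\gamma=0$ | $n^{-1/2}$ | $n^{-1}$ | $n^{-1}$ |
| $0<\gamma<1/2$ | $n^{-1/2}$ | $n^{-1/(1+\gamma)}$ | $n^{-1/(1+2\gamma)}$ |
| $1/2<\gamma<1$ | $n^{-1/2}$ | $n^{-1/(1+\gamma)}$ | $n^{-1/2}$ |
| $\gamma>1$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

If $f$ were known, the sample extremes would give both locations at rate $n^{-1/(1+\gamma)}$. For $0<\gamma<1$, not knowing $f$ therefore costs a power of $n$. The alternatives used to prove Theorem 2.2(iii) are log-concave, so the loss persists under that shape constraint. No such loss occurs for one component [6].

## 5. Proofs

### 5.1. Notation and preliminary results

We omit the argument $G_0$ from $\rho$, $K$, $K^*$ and $D$. The class $\mathcal M$ is stable under translation, reflection, squaring and multiplication by $t\in[0,1]$. In particular, $T(\Pi,\check\Pi)=T(\check\Pi,\Pi)$. For finite measures, put

$$Z(P',P)=\sup_{\varphi\in\mathcal M}\{|(P'-P)\varphi|-P\varphi^2\}.$$

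**LEMMA 5.1.** *We have $Z(P',P)\le2h^2(P',P)$. If $Z(P',P)\le z$ and $Z(Q',Q)\le z$, then*

$$T(P,Q)\le2T(P',Q')+10z .$$

*If in addition $P\le Q$ as measures, then $T(P',Q')\le8z$.*

PROOF. Since $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$, we have

$$|(P'-P)\varphi|\le2h\sqrt{P\varphi^2}+h^2\le P\varphi^2+2h^2 .$$

Now let $S=P+Q$ and $S'=P'+Q'$. Applying the definition of $Z$ to $t\varphi$, with $0<t\le1$, gives

$$(11)\qquad |(P'-P)\varphi|+|(Q'-Q)\varphi|\le tS\varphi^2+2z/t .$$

With $\varphi^2$ in place of $\varphi$ and $t=1/2$, this yields $|(S'-S)\varphi^2|\le\frac12S\varphi^2+4z$. Using the test function $\varphi/2$ and (11) with $t=1/4$, we obtain

$$T(P',Q')\ge\tfrac12(P'-Q')\varphi-\tfrac14S'\varphi^2\ge\tfrac12\{(P-Q)\varphi-S\varphi^2\}-5z .$$

Finally, if $P\le Q$, then (11) with $t=1/2$ gives $(P'-Q')\varphi\le\frac12S\varphi^2+4z\le S'\varphi^2+8z$. □

The next lemma is an empirical-measure counterpart of the logarithmic bounds known in unimodal regression (see [5]).

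**LEMMA 5.2.** *There is an absolute constant $C$ such that, for any sampling distribution $G$ and any $y>0$,*

$$\mathbb P\{nZ(\hat G_n,G)>y\}\le Cn^4e^{-y/4}.$$

PROOF. By the quantile transformation, we may take $G$ uniform on $[0,n]$ and $\varphi$ supported in $[0,n]$. Let $N$ be a unit-rate Poisson process, and let $\tilde N$ be $N$ minus Lebesgue measure. The sample is obtained by conditioning on $N([0,n])=n$, an event of probability at least $1/(e\sqrt n)$. We therefore bound the supremum of $|\tilde N\varphi|-\int\varphi^2dx$.

By reflection, it suffices to treat $\varphi$ nonincreasing on its interval. For some $i\in\{1,\dots,n\}$, it vanishes to the left of $i-1$ and is nonincreasing on $[i,\infty)$. Fix this $i$. For $0\le j\le\lceil\log_2n\rceil$, put

$$E_j=[i+2^j,i+2^{j+1}),\qquad a_j=\varphi(i+2^j),$$

and let $Y_j$ be the supremum of $|\tilde N(E)|$ over initial subintervals $E$ of $E_j$.

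Integrating over the level sets of $\varphi$ gives $|\int_{E_j}\varphi\,d\tilde N|\le a_jY_j$. Also, $\varphi\ge a_j$ on the disjoint intervals $[i+2^{j-1},i+2^j)$. Consequently,

$$|\tilde N\varphi|-\int\varphi^2dx\le2+N([i-1,i+1))+\sum_jW_j,\qquad W_j=\sup_{0\le a\le1}(aY_j-2^{j-1}a^2).$$

The random variables on the right are independent.

If $W_j>y$, then $Y_j>v:=\max(y,\sqrt{2^{j+1}y})$. Bernstein's maximal inequality for the Poisson process gives

$$\mathbb P(W_j>y)\le2\exp\Big(-\frac{v^2}{2^{j+1}+2v/3}\Big)\le2e^{-y/2}.$$

Hence $\mathbb Ee^{W_j/4}\le3$. By Markov's inequality, the preceding sum exceeds $y$ with probability at most $C3^{\log_2n}e^{-y/4}$. A union bound over $i$ and the two directions, followed by conditioning, completes the proof. □

For the rest of this subsection, $\theta_0$ is nondegenerate and constants may depend on $(\theta_0,F_0,d)$. Reflecting the line if necessary, we assume that $\eta=\eta_0>0$. Set

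$$a=(1-\lambda)(1-\lambda_0),\qquad b=\lambda\lambda_0,\qquad A=(1-\lambda)\lambda_0,\qquad B=\lambda(1-\lambda_0).$$

Then $a-b\ge2d$ and $B-A=\lambda-\lambda_0$. For $G=G_0$, (3) gives

$$(12)\qquad\begin{aligned}\pi(x)&=af(x+\beta)+bf(x+\alpha)+Af(x+\eta+\beta)+Bf(x-\eta+\alpha),\\ \check\pi(x)&=af(x-\beta)+bf(x-\alpha)+Af(x-\eta-\beta)+Bf(x+\eta-\alpha).\end{aligned}$$

The same formulas hold for c.d.f.'s, whether or not a density exists.

**LEMMA 5.3.** *For every $F_0\in\mathcal F$, we have $D(\theta)\ge c\min(|\theta-\theta_0|,1)$ on $\Theta$, with $c>0$.*

PROOF. Let $\Phi$ be the characteristic function of $F_0$. It is positive on some interval $[0,t_0]$. The characteristic function of $\Pi$ has imaginary part $-\Phi(t)m(\theta,t)$, where

$$m(\theta,t)=a\sin\beta t+b\sin\alpha t+A\sin((\eta+\beta)t)-B\sin((\eta-\alpha)t).$$

The derivative of $m$ at $\theta_0$ in the direction $(\bar\lambda,\bar\alpha,\bar\beta)$ is

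$$(13)\qquad t\big\{(1-\lambda_0)^2\bar\beta+\lambda_0^2\bar\alpha+\lambda_0(1-\lambda_0)(\bar\alpha+\bar\beta)\cos\eta t\big\}-\bar\lambda\sin\eta t .$$

If this vanishes on an interval, then $\bar\lambda=0$, $\bar\alpha+\bar\beta=0$ and $(1-2\lambda_0)\bar\beta=0$. The three partial derivatives are thus linearly independent on $(0,t_0)$.

We may therefore choose $\chi_1,\chi_2,\chi_3\in C_c^\infty(0,t_0)$ so that the map $\theta\mapsto(\int\chi_i\Phi\,m(\theta,\cdot)\,dt)_{i\le3}$ has an invertible derivative at $\theta_0$. Its coordinates are $-\frac12(\Pi-\check\Pi)\psi_i$, where $\psi_i(x)=\int\chi_i(t)\sin tx\,dt$ is a Schwartz function. Integration by parts bounds them by $\|\psi_i'\|_1D(\theta)$. This proves the inequality near $\theta_0$.

It remains to show that $D(\theta_j)\to0$ implies $\theta_j\to\theta_0$. Pass to a subsequence along which all coordinates converge in $[-\infty,\infty]$. If $|\mu_2|\to\infty$, then $\Pi$ gives one open half-line mass at least $1/2+d-o(1)$, which contradicts $D\to0$. If $\mu_2$ stays bounded and $|\mu_1|\to\infty$, comparison of the two tails of $\Pi$ forces $\lambda\to0$.

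Hence $H_{\theta_j}$ converges weakly to a probability measure $H$ with at most two atoms, and $G_0*\check H$ is symmetric about zero. The characteristic function of $H_{\theta_0}*\check H$ is then real near zero, and so everywhere by analyticity. Theorems 1 and 2 of [8] state that, when $H_{\theta_0}$ has two atoms of unequal masses, this symmetry forces $H=H_{\theta_0}$. Thus $\theta_j\to\theta_0$. □

**LEMMA 5.4.** *If $f$ has bounded variation and at least one jump, then $K^*(\theta)\gtrsim|\alpha|+|\beta|$ near $\theta_0$.*

PROOF. Suppose not. Then along some sequence $\theta\to\theta_0$ we have $\delta=|\alpha|+|\beta|>0$, $K^*=o(\delta)$ and $(\alpha,\beta)/\delta\to(\bar\alpha,\bar\beta)\ne0$.

Fix $x$ and let $E=[x-\delta,x+\delta]$. Since $\pi$ is bounded, the test function $t\mathbf 1_E$ gives

$$|(\Pi-\check\Pi)(E)|\le K^*/t+Ct\delta\qquad\text{for all }0<t\le1 .$$

Thus $(\Pi-\check\Pi)(E)=o(\delta)$.

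Write $j(x)=f(x+)-f(x-)$. Uniformly in $|u|\le1$,

$$\delta^{-1}\int_Ef(y+u\delta)\,dy\to f(x+)+f(x-)+uj(x).$$

Substituting in (12), we find that, for every $x$,

$$2\{(1-\lambda_0)^2\bar\beta+\lambda_0^2\bar\alpha\}j(x)+\lambda_0(1-\lambda_0)(\bar\alpha+\bar\beta)\{j(x+\eta)+j(x-\eta)\}=0 .$$

Multiply by $e^{itx}$ and sum over $x$. The jumps are absolutely summable, so $\sum_xj(x)e^{itx}$ is continuous, and it is not identically zero. The expression in braces in (13) therefore vanishes on an interval. This gives $\bar\alpha=\bar\beta=0$, a contradiction. □

**LEMMA 5.5.** *Let $f$ be log-concave with support $[-1,1]$, and put $L=K^*(\theta)+D^2(\theta)$. For $\theta$ near $\theta_0$ and all $n\ge2$,*

$$I(\alpha+\beta)\lesssim L,\qquad J(\beta-\alpha)\lesssim\min\{K(\theta),\ L\log n+n^{-2}\}.$$

*If $\eta>2$, then also $I(\beta-\alpha)\lesssim L$.*

PROOF. The functions $\sqrt I$ and $\sqrt J$ are even and subadditive, and $J\lesssim I$. By Lemma 5.3, $|\theta-\theta_0|^2\lesssim L$.

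For $\delta\ge0$, log-concavity shows that

$$r_\delta(y)=1-f(y+\delta)/f(y),\qquad 0\le y<1,$$

is nondecreasing with values in $[0,1]$. Since $\sqrt f$ is even and locally Lipschitz on $(-1,1)$, for fixed $y_0\in[0,1)$ and small $\delta$ we have

$$(14)\qquad I(\delta)\lesssim\delta^2+\int_{y_0}^1r_\delta^2f,\qquad J(\delta)\lesssim\delta^2+\int_0^1r_\delta^2f^2 .$$

*Step 1: the outer edges.* Replacing $\lambda$ by $\lambda_0$ moves $\Pi$ by $O(|\lambda-\lambda_0|)$ in Hellinger distance. By Lemma 5.1, we still have $T(\Pi,\check\Pi)\lesssim L$ after this replacement.

For $x\ge1+\eta/2$, the two densities in (12) are now $Af(y)$ and $Af(y+\delta)$, in some order. Here $\delta=|\alpha+\beta|$ and $y=x-\eta+\min(\alpha,-\beta)$. Take $y_0=(1-\eta/3)_+$ and $\varphi=\frac14r_\delta(y)\mathbf 1_{[y_0,1)}(y)$. This gives

$$T(\Pi,\check\Pi)\ge\frac A8\int_{y_0}^1r_\delta^2f .$$

Hence $I(\alpha+\beta)\lesssim L$ by (14).

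*Step 2: the inner edges.* Let $\Pi'$ correspond to the parameter $(\lambda_0,\mu_1^0-\beta,\mu_2^0+\beta)$, and let $\Pi$ again correspond to $\theta$. By convexity of $h^2$ and Step 1,

$$h^2(\Pi,\Pi')\lesssim(\lambda-\lambda_0)^2+I(\alpha+\beta)\lesssim L .$$

Lemma 5.1 gives $T(\Pi',\check\Pi')\lesssim L$. Since $h^2(\Pi,\check\Pi)\le K$, the triangle inequality and (6) give $h^2(\Pi',\check\Pi')\lesssim K(\theta)$. By (12),

$$\pi'(x)-\check\pi'(x)=(1-2\lambda_0)\{f(x+\beta)-f(x-\beta)\}.$$

As $\pi'$ is bounded, it follows that $J(2\beta)\lesssim K(\theta)$.

Now put $\delta=2|\beta|$ and $y=x-|\beta|$. For $0\le y<1$, the last difference has constant sign and modulus $(1-2\lambda_0)f(y)r_\delta(y)$.

If $\eta>2$, then $\pi'+\check\pi'\le2f(y)$ on this range. Testing with a small constant multiple of $r_\delta$ gives $\int_0^1r_\delta^2f\lesssim L$. Hence $I(2\beta)\lesssim L$.

For any $\eta$, we have $\pi'+\check\pi'\le2f(0)$. Consider the intervals

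$$E_j=\{y\in[0,1):2^{-j-1}<f(y)/f(0)\le2^{-j}\}.$$

Testing with $(d/4)2^{-j}r_\delta\mathbf 1_{E_j}$ gives $\int_{E_j}r_\delta^2f^2\lesssim L$, uniformly in $j$. The indices $j>\log_2n$ contribute $O(n^{-2})$ in total. Thus $J(2\beta)\lesssim L\log n+n^{-2}$.

Since $\beta-\alpha=2\beta-(\alpha+\beta)$, subadditivity completes the proof. □

### 5.2. Proof of Theorem 2.1

*Lower bound.* Let $G'=G_{\theta,F}$, and mark the corresponding measures (3) with primes. By (4) and the contraction of $h$ under convolution, $h(\Pi,\check\Pi)\le2h(G,G')$. The first term of (5) is at most $2h^2(\Pi,\check\Pi)\le8h^2(G,G')$.

Since $p_2'\le p_1'$, the second term is at most

$$2\int(\sqrt{p_2}-\sqrt{p_1})_+^2\le2\{h(P_1,P_1')+h(P_2,P_2')\}^2\le4h^2(G,G').$$

Taking the infimum over $F$ gives $K\le12\rho^2$.

*Upper bound.* In this proof, $\eta=\mu_2-\mu_1$ and $v^*(x)=v(-\eta-x)$. As dominating measure, take the sum of the images of $G(\mu_2+\cdot)$ under the group generated by $x\mapsto-x$ and $x\mapsto-\eta-x$. This measure is locally finite and invariant under both maps.

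Let $p$ be the density of $G(\mu_2+\cdot)$. Then $p_1=(1-\lambda)p$ and $p_2=\lambda p^*$. Put

$$u=\frac{p_1-p_2}{1-2\lambda},\qquad w=p_1+p_2 .$$

Direct calculation gives

$$(15)\qquad p=(1-\lambda)u+\lambda u^*,\qquad\lambda w^*\le w .$$

We construct an even function $v\ge0$ by reading $u_+$ at whichever of $x$ and $-x$ has the smaller value of $w$. Precisely,

$$v=\begin{cases}u_+,&w<\check w,\\ \check u_+,&w>\check w,\\ \min(u_+,\check u_+),&w=\check w.\end{cases}$$

Let $e=v-u$, which vanishes wherever $w=0$. Where $v=u_+$, we have $e^2/w=u_-^2/w$. Elsewhere $w\ge\check w$ and $e=\check u-u+\check u_-$, so

$$\frac{e^2}w\le\frac{4(u-\check u)^2}{w+\check w}+\frac{2\check u_-^2}{\check w}.$$

Since $(1-2\lambda)(u-\check u)=\pi-\check\pi$ and $w+\check w=\pi+\check\pi$, we obtain $\int e^2/w\le4K/(1-2\lambda)^2$.

Set $p'=(1-\lambda)v+\lambda v^*$. By (15) and convexity,

$$\int\frac{(p'-p)^2}{w}\le\int\frac{(1-\lambda)e^2+\lambda(e^*)^2}{w}\le2\int\frac{e^2}w\le\frac{8K}{(1-2\lambda)^2}.$$

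On $\{p_2\le2p_1\}$ we have $w\le3p$, and hence $(\sqrt{p'}-\sqrt p)^2\le3(p'-p)^2/w$. On the complement we have $p_2-p_1\ge w/3$, and hence

$$(\sqrt{p'}-\sqrt p)^2\le|p'-p|\le\frac{(p'-p)^2}w+w\le\frac{(p'-p)^2}w+\frac{9(p_2-p_1)_+^2}{w}.$$

Therefore

$$R^2:=\int(\sqrt{p'}-\sqrt p)^2\le\frac{33K}{(1-2\lambda)^2}.$$

Let $m=\int v=\int p'$, so that $|\sqrt m-1|\le R$. If $m>0$, then $v/m$ is the density of some $F\in\mathcal F$, and $p'/m$ is the density of $G_{\theta,F}(\mu_2+\cdot)$. It follows that $\rho\le2R$. If $m=0$, then $R=1$ and the same bound is trivial. □

### 5.3. Proof of Theorem 2.2

All the lower bounds follow from Lemmas 5.3–5.5, inequality (6) and Theorem 2.1.

For the upper bounds, first keep $F=F_0$. Convexity of $h^2$ gives

$$(16)\qquad h^2(G_{\theta,F_0},G_0)\lesssim(\lambda-\lambda_0)^2+I(\alpha)+I(\beta).$$

In case (ii), $I(\delta)\le\|f(\cdot+\delta)-f\|_1\lesssim|\delta|$, which proves the claim.

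In case (iii), $I$ is nondecreasing in $|\delta|$, because the autocorrelation of the even unimodal function $\sqrt f$ is unimodal. Together with subadditivity of $\sqrt I$, this gives

$$I(\alpha)+I(\beta)\le I(2\alpha)+I(2\beta)\lesssim I(\alpha+\beta)+I(\beta-\alpha).$$

This settles the case $\eta>2$.

Suppose now that $0<\eta<2$. First change $\lambda_0$ to $\lambda$ and translate both components by $(\alpha+\beta)/2$. By (16), this costs $O((\lambda-\lambda_0)^2+I(\alpha+\beta))$ in squared Hellinger distance.

Next put $\varepsilon=(\beta-\alpha)/2$. Move the left component by $-\varepsilon$ and the right component by $\varepsilon$, and replace $f$ by the even log-concave function

$$f_\varepsilon(x)=f((|x|+\varepsilon)_+).$$

In a coordinate $y$ centered at the right component before this move, the change $f_\varepsilon(y-\varepsilon)-f(y)$ vanishes for $y\ge2|\varepsilon|$. It equals $f(y-2\varepsilon)-f(y)$ for $y\le-2|\varepsilon|$, and it is $O(|\varepsilon|)$ in between. The left component behaves symmetrically.

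The mixture density therefore changes only on a fixed compact subset of the interior of its support. Since $\eta<2$, it is bounded away from zero there. The squared Hellinger cost is thus $O(J(2\varepsilon)+\varepsilon^2)$. Comparing the means of $f$ and $f(\cdot+2\varepsilon)$ shows that $\varepsilon^2\lesssim J(2\varepsilon)$. Finally, normalizing $f_\varepsilon$ at most doubles the distance, as in Section 5.2. □

### 5.4. Proofs of Theorem 3.1 and Corollary 3.1

By Lemma 5.2 and the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-e^{-\xi}$,

$$z:=Z(\hat G_n,G_0)\le C\xi\frac{\log n}n,\qquad\|\hat G_n-G_0\|_\infty^2\le\frac{C\xi}n .$$

Each of $P_1,P_2,\Pi,\check\Pi$ is a combination of translates and reflections of $G$, with nonnegative coefficients summing to at most one. The $Z$-discrepancy between its empirical and population versions is therefore at most $z$, for all $\theta$ simultaneously.

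Lemma 5.1 and (4) give

$$K^*(\theta_0;\hat G_n)\le16z,\qquad K^*(\theta;G_0)\le2K^*(\theta;\hat G_n)+20z .$$

Moreover, $|D(\theta;\hat G_n)-D(\theta;G_0)|\le2\|\hat G_n-G_0\|_\infty$. Hence $M_n(\hat\theta_n)\le M_n(\theta_0)+1/n\le C\xi/n$, and (8) follows.

Now assume C($k$). By (3) and (12), the functions

$$\frac{(\pi-\check\pi)_+}{2(\pi+\check\pi)}\qquad\text{and}\qquad\frac{(p_2-p_1)_+}{2(p_1+p_2)}$$

are positive parts of ratios of the form appearing in that condition. Each is therefore, almost everywhere, a sum of at most $k$ members of $\mathcal M$ with disjoint supports.

The expression maximized in $T$ is additive over such sums. At these two functions it equals, respectively, one eighth of the first term of (5) and one quarter of the second. Thus $K\le8kK^*$ on $\Theta$. Theorem 2.1 and (8) now give (9).

For the corollary, part (i) follows from (8) and Lemma 5.3. The almost sure rate is obtained by taking $\xi=2\log n$ and using the Borel–Cantelli lemma. Since $\hat\theta_n$ is consistent, parts (ii) and (iii) follow from (8) and Lemmas 5.4 and 5.5. □

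### 5.5. Proof of Theorem 3.2

*Proof of* (i). Choose $(\theta_1,F_1)$ with $\ell(\theta_1,\theta_0)>r$ and $h^2(G_0,G_{\theta_1,F_1})\le1/(4n)$. The laws of the two samples are at total variation distance at most $1/2$. The events $\{\ell(\tilde\theta_n,\theta_j)\le r/2\}$, $j=0,1$, are disjoint, so the two error probabilities sum to at least $1/2$.

*Proof of* (ii). We hide narrow perturbations at random positions and use the second moment method (see [10]). A random construction serves a related purpose in [6].

*Step 1: construction.* Let

$$f_*(x)=\tfrac38\min\{1,(2-|x|)_+\}^2,\qquad w=\frac{\log n}n,\qquad\zeta=\mathbf 1_{[0,w)}-\mathbf 1_{[w,2w)} .$$

Put $m=\lfloor k/k_0\rfloor$. In $[1/4,3/4]$, choose $m$ blocks of length $1/(4m)$, separated by gaps of the same length. Each block contains $N=\lfloor1/(8mw)\rfloor$ disjoint cells of length $2w$.

Choose one cell in each block, independently and uniformly. Denote their left endpoints by $s=(s_1,\dots,s_m)$, and define the even density

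$$f_s(x)=f_*(x)\Big\{1+\frac12\sum_{i=1}^m\zeta(|x|-s_i)\Big\}.$$

It is piecewise quadratic with at most $6m+4$ knots. By (10), it satisfies C($k$) if $k_0$ is a sufficiently large absolute constant.

Let $\theta^0=(1/2-d,-10,0)$ and $\theta^1=\theta^0+(0,\tau,\tau)$, where $\tau=c_0/\sqrt n$. Write $G_{j,s}$ and $G_{j,*}$ for the mixtures with parameter $\theta^j$ and component densities $f_s$ and $f_*$.

*Step 2: the two parameters cannot be distinguished.* The components have disjoint supports, so

$$\int\frac{g_{j,s}\,g_{j,s'}}{g_{j,*}}=1+\frac{3w}8\,\#\{i:s_i=s_i'\}.$$

It follows that

$$1+\chi^2\big(\mathbb E_sG_{j,s}^{\otimes n},G_{j,*}^{\otimes n}\big)\le\Big(1+\frac{e^{3nw/8}}N\Big)^m\le\exp(Cm^2wn^{3/8}).$$

Since $m\le n^{1/4}$, the right-hand side tends to one.

The function $\sqrt{f_*}$ is Lipschitz with compact support, so $h(G_{0,*},G_{1,*})\le C\tau$. For small $c_0$ and large $n$, the two averaged sample laws are therefore within $1/2$ in total variation. Consequently, any estimator has error at least $\tau/2$ with probability at least $1/4$ under some $G_{j,s}$.

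*Step 3: the modulus is small at every $G_{j,s}$.* Suppose that $\rho^2(\theta;G_{j,s})\le c_1mw$, with $c_1\le1$. Since $h^2(G_{j,s},G_{j,*})\le mw$, we have $\rho(\theta;G_{j,*})\le2\sqrt{mw}$. Theorem 2.2(i), applied to $f_*$, gives

$$|\theta-\theta^j|\le C\sqrt{mw}=o(1/m).$$

By translation invariance, $C$ depends only on $d$.

Apply (12) with true parameter $(\theta^j,f_s)$. On $[1/8,7/8]$, the difference $\pi-\check\pi$ is the sum of $m$ translates, with disjoint supports, of

$$\tfrac3{16}\big[a\{\zeta(\cdot+\beta)-\zeta(\cdot-\beta)\}+b\{\zeta(\cdot+\alpha)-\zeta(\cdot-\alpha)\}\big].$$

If $|\beta|\ge w$, this function has $L^1$ norm at least $\frac34(a-b)w$, and it vanishes outside a set of measure $8w$. Its squared $L^2$ norm is therefore at least a constant times $d^2w$.

Since $\pi+\check\pi\le2$, we obtain $K(\theta;G_{j,s})\ge c_2mw$, where $c_2>0$ depends only on $d$. For $c_1<c_2/12$, this contradicts Theorem 2.1. Hence $|\beta|<w$, so the modulus at $c_1mw$ is at most $w$. As $m\ge k/(2k_0)$, the theorem follows. □

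### 5.6. Proof of Theorem 3.3

Put $\delta=|\alpha|+|\beta|$ and $Q=\sup_xF_0((x,x+\delta])$. We first show that $Q\lesssim D(\theta)$ near $\theta_0$. We may assume that $\delta>0$ and $\eta=\eta_0>0$.

Write

$$U(x)=F_0(x+\alpha)-F_0(x-\beta),\qquad V(x)=F_0(x+\beta)-F_0(x-\alpha).$$

By (12) and Lemma 5.3, uniformly in $x$,

$$(17)\qquad(a-b)\{F_0(x+\beta)-F_0(x-\beta)\}+b(U+V)(x)+AV(x+\eta)+AU(x-\eta)=O(D).$$

Fix a small constant $\kappa\in(0,1/2]$.

*Case 1: $|\alpha+\beta|\le\kappa\delta$.* Then $|\beta|\ge\delta/4$. Integrate (17) over $[z-\delta,z+2\delta]$. The first term contributes at least $d\delta F_0((z,z+\delta])$ in absolute value. The other terms on the left contribute at most $C\kappa\delta Q$, with $C$ absolute. Taking the supremum over $z$ gives $Q\lesssim D$, provided that $\kappa\le d/(2C)$.

*Case 2: $|\alpha+\beta|>\kappa\delta$.* Let $Q_z=\sup_{x\ge z}F_0((x,x+\delta])$. For $x\ge z+\delta$, (17) gives $|U(x-\eta)|\lesssim D+Q_z$. The left-hand side is the mass of an interval of length $|\alpha+\beta|>\kappa\delta$. Covering by such intervals, we obtain, for $\delta\le\eta/4$,

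$$Q_{z-\eta/2}\lesssim D+Q_z .$$

Outside a fixed bounded set, intervals of length $\delta$ have mass $O(\delta)$, which is $O(D)$ by Lemma 5.3. A bounded number of iterations of the last inequality gives $Q\lesssim D$.

To conclude, note that for $G=G_0$ the measure $P_1-P_2$ has c.d.f.

$$aF_0(x+\beta)-bF_0(x-\alpha)+AF_0(x+\eta+\beta)-BF_0(x+\eta-\alpha).$$

This differs from $(1-2\lambda)F_0(x)$ by $O(Q+|\lambda-\lambda_0|)=O(D)$. Replacing $G_0$ by $\hat G_n$ adds at most $\|\hat G_n-G_0\|_\infty$, and symmetrization does not increase the error. Hence, when $\hat\theta_n$ is near $\theta_0$,

$$\|\hat F_n-F_0\|_\infty\lesssim\|\hat G_n-G_0\|_\infty+D(\hat\theta_n;G_0).$$

Both rates now follow as in Section 5.4. □
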